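# Identifying a fully nonlinear structural vector autoregression when the auxiliary variable has finite-rank direct effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shocks of a fully nonlinear structural vector autoregression can be identified from an observed auxiliary variable that changes their distributions. This approach excludes the auxiliary variable from the structural function, which is hard to defend for a variable such as macroeconomic uncertainty. We replace exclusion by a finite-rank condition. The auxiliary variable may move the intercept, the impact matrix, and the weights of finitely many unknown nonlinear mechanisms, all in unknown ways. The structural function is smooth and invertible in $d\ge2$ conditionally independent shocks. Suppose that the auxiliary variable has connected support and that the weights never all vanish. Then, for almost every choice of mechanisms, the shocks are identified as far as they would be under exclusion, and the direct effect is point identified. The number of mechanisms need not be known. If it is known to be $M$, then $Md+1$ values of a discrete auxiliary variable suffice under a rank condition. This number is sharp for the local version of the problem in analytic models. Two further theorems cover a given structural function, under restrictions on how the coefficients vary. One allows any such function and assumes generic exponential-family shocks. The other needs no genericity and treats semialgebraic mechanisms with Virolainen's logistically modulated shocks, provided their transitions are nonconstant and have distinct locations.

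## 1 Introduction

Identification by heteroskedasticity rests on an asymmetry: the distribution of the structural shocks changes, while the way they act on the economy stays fixed (Rigobon, 2003). Kolesár and Plagborg-Møller (2025) show that the usual implementation of this idea also depends heavily on linearity of the structural vector autoregressive (SVAR) model.

Linearity can be dispensed with. Morioka, Hälvä, and Hyvärinen (2021) identify the shocks of a general invertible SVAR up to componentwise transformations, using an auxiliary variable $u_t$ that modulates their distributions. They build on nonlinear independent component analysis (Hyvärinen and Morioka, 2016; Hyvärinen, Sasaki, and Turner, 2019; Khemakhem et al., 2020). Virolainen (2026) reduces the ambiguity to permutation and sign for a particular shock family. He applies the result to oil prices and industrial production, with lagged macroeconomic uncertainty as $u_t$.

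All these results keep the asymmetry, in the form of an exclusion restriction: $u_t$ must not enter the structural function. Yet uncertainty is thought to depress production directly (Bloom, 2009) and to alter the response of oil prices to shocks (Van Robays, 2016). The existing proofs cannot accommodate such effects. They compare log densities across values of $u_t$ at the same observation, so that an unknown Jacobian cancels. With a direct effect, the same observation corresponds to different shocks at different values of $u_t$, and the cancellation fails.

Earlier work permits changing transmission only with other structure. Bacchiocchi and Fanelli (2015) let the impact matrix change and impose restrictions on it. Virolainen (2024) identifies a smoothly changing impact matrix by non-Gaussianity. Both models are linear in the shocks. Duffy and Mavroeidis (2026) let an exogenous variable shift and rescale the argument of a nonlinear map, and Ng et al. (2026) let a recursive latent model change across environments. In both, the nonlinear map to the observations is fixed. We know of no result that identifies the shocks when an unknown, non-recursive nonlinear map changes together with their distributions.

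This paper gives such results. We allow $u_t$ to move the intercept, the impact matrix, and the weights on finitely many unknown nonlinear functions of the lags and shocks, which we call mechanisms. Our main theorem assumes that $u_t$ has connected support and that the weights never all vanish. It shows that, for almost every choice of smooth mechanisms, dropping exclusion adds no ambiguity about the shocks. This holds against competing models with any finite number of mechanisms. For discrete $u_t$ and a known number $M$ of mechanisms, $Md+1$ regimes suffice under a rank condition, and fewer do not suffice locally in analytic models. We also give two results for a given structural function, which may be linear. They restrict the shock distributions and the coefficient functions instead.

The main argument replaces the cancellation of the Jacobian by a count. A competing model declares that certain observations, one from each regime, come from the same shock value. It must then explain the local shapes of many densities with a fixed number of functions. If those observations really come from different shock values, the local shapes are unrelated, and this is generically impossible. The technique is that of multijet transversality (Golubitsky and Guillemin, 1973), and it is related in spirit to the experiment count of Sontag (2002).

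Section 2 sets up the model, Section 3 states the results, and Section 4 draws their consequences for structural analysis. Section 5 concludes. All proofs are in the appendix.

## 2 The model

### 2.1 A nonlinear SVAR model with direct effects

Let $y_t\in\mathbb R^d$ with $d\ge2$. The history $\boldsymbol y_{t-1}=(y_{t-1},\dots,y_{t-p})$ takes values in an open connected set $\mathcal Y\subset\mathbb R^{dp}$, and the observed auxiliary variable $u_t$ takes values in a subset $\mathcal U$ of a Euclidean space. We study the model $y_t=F(\boldsymbol y_{t-1},e_t,u_t)$, where

$$
F(\boldsymbol y,e,u)=\mu(\boldsymbol y,u)+B(\boldsymbol y,u)\,e+\sum_{m=1}^M\alpha_m(\boldsymbol y,u)\,f_m(\boldsymbol y,e). \tag{2.1}
$$

The $\mathbb R^d$-valued functions $f=(f_1,\dots,f_M)$ are the *mechanisms*. The intercept $\mu$, the matrix $B$, and the weight vector $\alpha=(\alpha_1,\dots,\alpha_M)$ are the *coefficients*, collected in $w=(\mu,B,\alpha)$. All of them are unknown. We write $F_{\boldsymbol y,u}=F(\boldsymbol y,\cdot,u)$, and "smooth" means $C^\infty$.

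**Assumption 1.**

1. The mechanisms are smooth on $\mathcal Y\times\mathbb R^d$, the coefficients are continuous on $\mathcal Y\times\mathcal U$, and every $F_{\boldsymbol y,u}$ is a diffeomorphism of $\mathbb R^d$.
2. Given $(\boldsymbol y_{t-1},u_t)=(\boldsymbol y,u)$, the shock vector $e_t$ has log density $\ell(e,u)=\sum_{i=1}^d\ell_i(e_i,u)$. Each $\ell_i$ is finite, continuous, and smooth in its first argument.
3. The pair $(\boldsymbol y_{t-1},u_t)$ falls in every nonempty relatively open subset of $\mathcal Y\times\mathcal U$ with positive probability.

Assumption 1 is maintained throughout, for the true model and for its competitors.

The structural equation of Virolainen (2026) is the case $\mu=0$, $B=0$, $M=1$, $\alpha_1=1$. The case $M=0$ contains the smooth transition SVARs that are linear in the shocks. The model also covers smooth transitions between $M$ fully nonlinear regimes, and structural functions that are polynomial in $u$.

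Some restriction on the role of $u$ is unavoidable. Without one, $F_{\boldsymbol y,u}$ could be composed with a different measure-preserving map for each $u$. The non-identification results for a single distribution would then apply (Hyvärinen and Pajunen, 1999; Gouriéroux and Lee, 2025).

### 2.2 The shock distributions

To separate the shocks from one another, we will use a standard variability condition. Primes denote derivatives in the shock argument.

**Assumption 2.** One of the following holds.

- **(a)** For a dense set of $e\in\mathbb R^d$, the differences between the vectors $\big(\ell_i'(e_i,u),\ell_i''(e_i,u)\big)_{i\le d}$, $u\in\mathcal U$, span $\mathbb R^{2d}$.
- **(b)** The shocks are conditionally Gaussian with mean zero, and the differences between the vectors of inverse variances $(\sigma_i^{-2}(u))_{i\le d}$, $u\in\mathcal U$, span $\mathbb R^d$.

Part (a) is the condition of Hyvärinen, Sasaki, and Turner (2019). Our leading example is the family of Virolainen (2026),

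$$
\ell_i(a,u)=\lambda_{i1}(u)q_1(a)+\lambda_{i2}(u)q_2(a)-\log Z_i(u),\qquad q_1(a)=a^2,\quad q_2(a)=\sqrt{a^2+\varepsilon}-\sqrt\varepsilon, \tag{2.2}
$$

where $\varepsilon>0$ is known. Here $q_1'q_2''-q_2'q_1''=-2a^3(a^2+\varepsilon)^{-3/2}$ vanishes only at zero. Hence (a) holds exactly when the differences between the vectors $\lambda(u)$ span $\mathbb R^{2d}$. For scalar $u$, his logistic specification can be written as

$$
\lambda_{i1}=-\exp\{b_{i1}-\Delta_{i1}\Lambda_{i1}\},\qquad
\lambda_{i2}=-\exp\{b_{i2}-\tfrac12\Delta_{i1}\Lambda_{i1}-\Delta_{i2}\Lambda_{i2}\}, \tag{2.3}
$$

with $\Lambda_{ij}(u)=[1+\exp\{-\kappa_{ij}(u-\mathfrak c_{ij})\}]^{-1}$ and $\kappa_{ij}>0$.

### 2.3 The meaning of "almost every"

Let $\varphi_1,\varphi_2,\dots$ be smooth real functions whose span is dense in $C^\infty(\mathcal Y\times\mathbb R^d)$, under locally uniform convergence of all derivatives. Monomials qualify, and so do sigmoid units with rational weights and biases (Hornik, Stinchcombe, and White, 1990). Given any smooth $f^0$, let

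$$
f=f^0+\sum_{n\ge1}\theta_n\varphi_n. \tag{2.4}
$$

The vectors $\theta_n\in\mathbb R^{Md}$ are independent and have Lebesgue densities, and the series is assumed to converge in $C^\infty$ almost surely.

A statement holds *for almost every $f$* if, under each such distribution, it holds outside an event of probability zero. We require this event to be the same for all coefficient functions and all shock distributions. These may therefore be special in any way that the stated assumptions allow.

This notion is compatible with invertibility. Suppose that $\alpha$ is bounded and that $(D_eF)^{-1}$ is bounded when $f=f^0$. Take sigmoid units, with the $\theta_n$ uniform on sufficiently small boxes around zero. Every draw then satisfies Assumption 1(1), by Hadamard's global inverse function theorem.

## 3 Identification without the exclusion restriction

### 3.1 Observational equivalence

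A *rival* is a model $(\tilde F,\tilde\ell)$ of the form (2.1), with any finite number $\tilde M$ of mechanisms, that gives the same conditional density of $y_t$ given $(\boldsymbol y_{t-1},u_t)$. No genericity is required of a rival. Its shocks are related to the true ones by $e_t=h_{\boldsymbol y_{t-1},u_t}(\tilde e_t)$, where

$$
h_{\boldsymbol y,u}=F_{\boldsymbol y,u}^{-1}\circ\tilde F_{\boldsymbol y,u}.
$$

By the implicit function theorem, $h_{\boldsymbol y,u}(x)$ and its derivatives in $x$ are continuous in $(\boldsymbol y,x,u)$. Equality of the conditional densities amounts to

$$
\ell\big(h_{\boldsymbol y,u}(x),u\big)+\log|\det Dh_{\boldsymbol y,u}(x)|=\sum_{j=1}^d\tilde\ell_j(x_j,u)\qquad\text{for all }(\boldsymbol y,x,u). \tag{3.1}
$$

We call the rival *aligned* if $h_{\boldsymbol y,u}$ does not depend on $u$. Imposing exclusion on both models makes every rival aligned, and this is its only role in (3.1).

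We say that the rival *has the same shocks up to monotone transformations* if

$$
e_{it}=S_i(\tilde e_{\pi(i)t},u_t),\qquad i=1,\dots,d. \tag{3.2}
$$

Here $\pi$ is a fixed permutation, and each $S_i(\cdot,u)$ is strictly monotone in a direction that does not depend on $u$.

### 3.2 Results for almost every choice of mechanisms

Our main result derives alignment from the data instead of assuming it.

**Theorem 1.** *For almost every $f$, the following holds. If $\mathcal U$ is connected and the vector $\alpha(\boldsymbol y,u)$ is never zero, then every rival, with any finite number of mechanisms, is aligned.*

The proof is in Appendix A.2. The theorem leaves the rival's coefficient functions and marginal shock densities unrestricted beyond Assumption 1. It also covers the case in which exclusion is true but not imposed. An exceptional set is necessary, since a linear model with Gaussian shocks can be rotated differently at each $u$.

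We next consider finitely many regimes $u_1,\dots,u_K$. Fix a history, and write $F_k$, $\ell_k$, and $\alpha_k\in\mathbb R^M$ for the structural map, the joint log density of the shocks, and the weight vector in regime $k$. Define

$$
g_k(e,\xi)=\alpha_k\otimes\big(DF_k(e)^{\top}\big)^{-1}\xi\in\mathbb R^{Md},\qquad \xi\in\mathbb R^d. \tag{3.3}
$$

The *rank condition* holds at this history if, for each $e$ in a dense set, there is a $\xi$ such that any $\min(K,Md)$ of the vectors $g_k(e,\xi)$ are linearly independent.

Our arguments use only local information, so we also define a local version of a rival. A *local representation with $\tilde M$ mechanisms* consists of an open box $O\subset\mathbb R^d$ and smooth maps $h_1,\dots,h_K:O\to\mathbb R^d$ with nonsingular Jacobians, such that on $O$:

- $F_k\circ h_k(x)=\tilde\mu_k+\tilde B_kx+\sum_{m\le\tilde M}\tilde\alpha_{km}\tilde f_m(x)$ for some constant coefficients and smooth $\tilde f_m$;
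- $\ell_k\circ h_k+\log|\det Dh_k|$ is a sum of functions of one coordinate each.

It is aligned if $h_1=\dots=h_K$. Every rival gives a local representation at every history.

**Theorem 2.** *Let $\mathcal U=\{u_1,\dots,u_K\}$ and $M\ge1$.*

1. *Let $K\ge Md+1$. For almost every $f$, at every history where the rank condition holds, every local representation with at most $M$ mechanisms is aligned. If such histories are dense, every rival with at most $M$ mechanisms is aligned.*
2. *Let $2\le K\le Md$. Consider a history where the rank condition holds and all $F_k$ and $\ell_k$ are real analytic. There is a local representation with $M$ mechanisms, and with the true coefficients and shock densities, that is not aligned. Moreover, some component of its map $h_1$ depends on more than one coordinate.*
3. *Fix any $f$, and suppose that at each history any $\min(K,M)$ of the weight vectors are linearly independent. Add a constant matrix $C_k$ to $B(\cdot,u_k)$ for each $k$. For Lebesgue-almost every $(C_1,\dots,C_K)$ that preserves Assumption 1, the rank condition holds at a dense set of histories.*

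Appendix A.3 contains the proof. Each mechanism thus costs $d$ regimes, while the regime-specific intercepts, impact matrices, weights, and shock densities cost none. Part 2 establishes sharpness for the local problem only. We do not claim that its representations extend to all of $\mathbb R^d$.

Once a rival is aligned, familiar arguments separate the shocks.

**Corollary 1.** *Under Assumption 2, every aligned rival satisfies (3.2) with maps $S_i$ that do not depend on $u$. In addition:*

1. *if Assumption 2(a) holds and both models use the family (2.2), then $e_{it}=\pm\tilde e_{\pi(i)t}$;*
2. *if both models have mean-zero Gaussian shocks, then $e_{it}=c_i\tilde e_{\pi(i)t}$ for constants $c_i\ne0$.*

*In particular, these conclusions apply to the rivals in Theorems 1 and 2(1).*

The proof is in Appendix A.4. Identification up to permutation and sign, obtained by Virolainen (2026) under exclusion, therefore generically survives direct effects. Part 1 does not need his logistic specification. The transformed-scale ambiguity that this specification removes in contrastive learning is ruled out by the Jacobian term in (3.1).

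### 3.3 Results for a given structural function

The preceding theorems are silent about any particular $f$, such as a linear one. We now fix the structural function and draw the identifying information from the shock process. Consider the exponential family

$$
\ell_i(a,u)=q_{i0}(a)+\sum_{j=1}^J\lambda_{ij}(u)q_{ij}(a)-\log Z_i(u). \tag{3.4}
$$

The functions $q_{ij}$ are smooth, and we assume that the Wronskian $\det[q_{ij}^{(n)}(a)]_{n,j=1}^J$ is nonzero for a dense set of $a$, for each $i$. The family (2.2) is of this type with $J=2$.

A *class with $s$ free functions* is specified by a number of mechanisms and a map $c(u,\gamma,\beta)$ that is smooth in a finite-dimensional vector $\gamma$ and in $\beta\in\mathbb R^s$ jointly. A rival belongs to the class if, at each history, its coefficients satisfy

$$
\tilde w(\boldsymbol y,u)=c\big(u,\gamma,\beta(u)\big)
$$

for some $\gamma$ and some function $\beta:\mathcal U\to\mathbb R^s$. Its mechanisms and marginal shock densities remain unrestricted.

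**Theorem 3.** *Let $\mathcal U$ be connected with more than one point. Fix any structural function (2.1) and countably many classes, each with at most $J-2$ free functions. Let the shocks follow (3.4), with the path $\lambda$ drawn from a distribution under which $(\lambda(u_1),\dots,\lambda(u_K))$ has a Lebesgue density for all $K$ and all distinct $u_1,\dots,u_K$. Then, with probability one, every rival in these classes has the same shocks up to monotone transformations.*

Appendix A.5 gives the proof. For the family (2.2), the theorem covers coefficients that are polynomials in $u$ of unknown degree, or sigmoid networks of unknown size. The functions $\log(-\lambda_{ij})$ may, for example, be independent Gaussian processes with squared-exponential covariance. Entirely unrestricted coefficients are covered when $J\ge d+d^2+\tilde M+2$.

The bound $J-2$ cannot in general be raised to $J-1$. Take $d=2$, sufficient statistics $(a,a^2)$, and $y=(e_1+e_2,e_2)$. Let $\beta(u)$ be the conditional regression coefficient of $y_2$ on $y_1$. For every path $\lambda$, the variables $y_1$ and $y_2-\beta(u)y_1$ are conditionally independent. They are the shocks of a rival with one free function.

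Our last result involves no genericity. A function is semialgebraic if its graph is a finite union of sets defined by polynomial equations and inequalities.

**Theorem 4.** *Let $\mathcal U$ be a nondegenerate interval, and assume the following.*

- *(a) The shocks follow (2.2) and (2.3), every $\Delta_{ij}$ is nonzero, and the $2d$ locations $\mathfrak c_{ij}$ are distinct.*
- *(b) At each history, the mechanisms are semialgebraic functions of the shocks.*
- *(c) At each history, the coefficients extend to meromorphic functions of $u\in\mathbb C$.*

*Then every rival that satisfies (c) has the same shocks up to monotone transformations. If its shocks also follow (2.2) and (2.3), then $e_{it}=\pm\tilde e_{\pi(i)t}$.*

The proof, in Appendix A.6, borrows from Virolainen (2026) the idea of examining the complex singularities of (2.3). Condition (b) covers polynomials and feed-forward networks of any size with a smooth algebraic activation, such as $a/\sqrt{1+a^2}$ or $a+\sqrt{1+a^2}$. It is not imposed on the rival. Condition (c) covers polynomial, logistic, exponential, probit, and multinomial logit weights.

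## 4 Structural analysis

Let $R_{it}$ be the conditional distribution function of the $i$th shock given $u_t$, evaluated at $e_{it}$. Under (3.2), the rival's counterpart of $R_{it}$ is either $R_{it}$ or $1-R_{it}$, with the same choice in every period. The ranks are thus identified functions of the observations, up to labels and directions. The same is true of the generalized impulse response (Koop, Pesaran, and Potter, 1996) to a shock at its $\tau$th quantile,

$$
\mathrm E[y_{t+H}\mid R_{it}=\tau,\boldsymbol y_{t-1},u_t]-\mathrm E[y_{t+H}\mid\boldsymbol y_{t-1},u_t],
$$

whenever the expectations exist. Asymmetries with respect to sign, size, and state can therefore be studied without exclusion.

Alignment identifies a further object. Had the auxiliary variable been $u'$, with the same history and the same shocks, the outcome would have been

$$
F_{\boldsymbol y_{t-1},u'}\circ F_{\boldsymbol y_{t-1},u_t}^{-1}(y_t).
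$$

For an aligned rival, $h$ cancels from this expression. Under Theorem 1 or Theorem 2(1), the direct effect of $u_t$ is therefore point identified period by period, even without Assumption 2. Exclusion holds exactly when all these maps are the identity, so the distribution of the data determines whether it is true.

## 5 Conclusion

In a smooth, invertible nonlinear SVAR, the variable that shifts the shock distributions need not be excluded from the structural function. A finite-rank direct effect is generically distinguishable from a change in the shock distributions, given connected support and nonvanishing weights, or given enough regimes and a rank condition.

These are population results. The proofs of Theorems 1 and 2(1) use derivatives of high order, and they do not quantify the strength of identification, which may be weak near linear Gaussian models. Convergence rates remain open, as does global identification with at most $Md$ regimes.

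## Appendix A: Proofs

### A.1 A counting lemma

Fix a history and values $u_1,\dots,u_K\in\mathcal U$, and use the notation of (3.3). The observable log density in regime $k$ is

$$
L_k=\big(\ell_k-\log|\det DF_k|\big)\circ F_k^{-1}. \tag{A.1}
$$

Given points $e^{(1)},\dots,e^{(K)}\in\mathbb R^d$, partition the indices into *clusters* $C$ on which the points coincide, and write $e_C$ for the common point. Call the configuration *free* if, for each cluster, there is a $\xi$ such that the vectors $g_k(e_C,\xi)$, $k\in C$, are linearly independent.

**Lemma A.1.** *For almost every $f$, the following holds at every history, for all $K>\tilde Md$ and all $u_1,\dots,u_K$. No local representation with $\tilde M$ mechanisms has a point $x$ at which $(h_1(x),\dots,h_K(x))$ is free.*

*Proof.* There are countably many choices of $K$, $\tilde M$, and the partition into clusters, so we fix one. Step 1 writes the derivatives of the observable densities in two ways. Step 2 shows that the true mechanisms can move these derivatives in every direction. Step 3 compares dimensions.

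**Step 1. Two expressions for the same derivatives.** Let $[G]_r(a)$ list the partial derivatives of orders $1,\dots,r$ of a function $G$ at $a$. For a scalar function of $d$ variables, the list has $N_r=\binom{r+d}{d}-1$ entries. By (A.1) and the chain rule,

$$
[L_k]_r\big(F_k(a)\big)=\Psi\big([F_k]_{r+1}(a),[\ell_k]_r(a)\big),
$$

where $\Psi$ is a universal smooth map, defined wherever $DF_k(a)$ is nonsingular.

Take a local representation and a point $x$. Put $e^{(k)}=h_k(x)$ and

$$
X=\Big([L_k]_r\big(F_k(e^{(k)})\big)\Big)_{k\le K}\in\mathbb R^{KN_r}.
$$

Formula (A.1) also holds locally with $\tilde F_k=F_k\circ h_k$ and $\tilde\ell_k=\ell_k\circ h_k+\log|\det Dh_k|$. The mixed derivatives of $\tilde\ell_k$ vanish, so $[\tilde\ell_k]_r(x)$ is described by $dr$ numbers. Hence $X=\Gamma(\omega)$ for a universal smooth map $\Gamma$, where $\omega$ collects $[\tilde f]_{r+1}(x)$ and, for each $k$, the quantities $\tilde B_k$, $\tilde\alpha_k$, and $[\tilde\ell_k]_r(x)$. The vector $\omega$ ranges over an open set $\Omega$ with

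$$
\dim\Omega=\tilde Md\,N_{r+1}+K(d^2+\tilde M+dr).
$$

The true model gives $X=\Phi(f,z)$. Here $z$ collects the history, the distinct points $e_C$, and, for each $k$, the quantities $B_k$, $\alpha_k$, and $[\ell_k]_r(e^{(k)})$. We treat all entries of $z$ as variables, so that the exceptional event will not depend on the coefficients or the shock densities. The vector $z$ ranges over an open set $Z$ with

$$
\dim Z\le dp+K(d+d^2+M+dr).
$$

The pairs $(f,z)$ for which every $DF_k(e^{(k)})$ is nonsingular and the configuration is free form an open set. We call them free pairs.

Since $d\ge2$,

$$
KN_r-\dim\Omega-\dim Z=(K-\tilde Md)\,\frac{r^d}{d!}+O(r^{d-1}).
$$

We can therefore fix $r$ such that

$$
KN_r>\dim\Omega+\dim Z. \tag{A.2}
$$

**Step 2. Surjectivity.** We claim that, at a free pair, the derivative of $\Phi$ with respect to the lists $[f(\boldsymbol y,\cdot)]_{r+1}(e_C)$ is surjective. The $k$th block of $\Phi$ involves only the list of the cluster containing $k$. It thus suffices to treat one cluster $C$, and we translate $e_C$ to the origin.

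Replace $f$ by $f+tv$, where $v=(v_1,\dots,v_M)$ is a homogeneous polynomial map of degree $n+1$, with $1\le n\le r$. The points $F_k(0)$ do not move. Put

$$
V_k=\sum_m\alpha_{km}v_m,\qquad W_k=(DF_k)^{-1}V_k .
$$

To first order in $t$, the perturbed structural map is $F_k\circ(\mathrm{id}+tW_k)$. Differentiating the identity $L_k\circ F_k+\log|\det DF_k|=\ell_k$ at $t=0$ gives

$$
\dot L_k\circ F_k=-\operatorname{div}W_k-\nabla\ell_k\cdot W_k. \tag{A.3}
$$

Composition with $F_k$ acts invertibly on lists of derivatives. So it is enough to show that the Taylor coefficients of degrees $1,\dots,r$ of (A.3), for $k\in C$, can be prescribed by a sum of such perturbations.

The right side of (A.3) has no terms of degree below $n$. Let $G(\xi)$ be the matrix with rows $g_k(0,\xi)^\top$, $k\in C$. By freeness, there is an orthonormal basis $\xi_1,\dots,\xi_d$ such that $G(\xi_1)$ has a right inverse $P$. Let $\zeta_j=\xi_j^\top e$ and $\partial_j=\partial/\partial\zeta_j$. The degree-$n$ terms of (A.3), stacked over $k\in C$, equal $-\mathcal Dv$, where

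$$
\mathcal Dv=\Big(\operatorname{div}\big(DF_k(0)^{-1}V_k\big)\Big)_{k\in C}=\sum_{j=1}^dG(\xi_j)\,\partial_jv .
$$

Let $\mathcal I$ denote integration in $\zeta_1$ from zero. On homogeneous $\mathbb R^{|C|}$-valued polynomials of degree $n$,

$$
\mathcal DP\mathcal I=\mathrm{Id}+\sum_{j\ge2}G(\xi_j)P\,\partial_j\mathcal I .
$$

The sum preserves the total degree and raises the degree in $\zeta_1$, so it is nilpotent. Hence $\mathcal DP\mathcal I$ is invertible, and $\mathcal D$ is surjective. We can thus prescribe the terms of degree $1,2,\dots,r$ in turn, without disturbing the lower ones. This proves the claim.

**Step 3. The exceptional event.** Let $Z_T$ be the open set of $z\in Z$ at which the vectors $\big([\varphi_n(\boldsymbol y,\cdot)]_{r+1}(e_C)\big)_C$, $n\le T$, span their ambient space. Derivatives of a smooth function at distinct points can be prescribed freely, and the span of the $\varphi_n$ is dense. Hence $Z=\bigcup_TZ_T$.

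Let $\mathcal B_T$ be the set of $f$ such that $\Phi(f,z)=\Gamma(\omega)$ for some $\omega\in\Omega$ and some $z\in Z_T$ with $(f,z)$ free. It is the projection of an $F_\sigma$ set along a $\sigma$-compact space, and so it is a Borel subset of $C^\infty$.

Condition on $(\theta_n)_{n>T}$, and let $\vartheta=(\theta_1,\dots,\theta_T)\in\mathbb R^{TMd}$. On the open set of $(\vartheta,z)$ that give free pairs with $z\in Z_T$, the map $\Phi$ is smooth. By Step 2, its derivative in $\vartheta$ is surjective. The solutions $(\vartheta,z,\omega)$ of $\Phi=\Gamma$, if there are any, therefore form a manifold of dimension

$$
TMd+\dim Z+\dim\Omega-KN_r<TMd,
$$

where we used (A.2). The projection of this manifold to $\mathbb R^{TMd}$ is Lebesgue-null. Since $\vartheta$ has a density and is independent of the remaining coefficients, $\mathcal B_T$ has probability zero. The union over $T$ is the required event. ∎

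### A.2 Proof of Theorem 1

Let $f$ satisfy the conclusion of Lemma A.1, and consider a rival with $\tilde M$ mechanisms. Fix $(\boldsymbol y,x)$, and suppose that $u\mapsto h_{\boldsymbol y,u}(x)$ is not constant. Its image is connected and has more than one point, so it is infinite.

Choose $K=\tilde Md+1$ values of $u$ with distinct images. Every cluster is then a singleton. Since $\alpha_k\neq0$, we have $g_k(e,\xi)\ne0$ for all $\xi\ne0$. The configuration is free, which contradicts the lemma. ∎

### A.3 Proof of Theorem 2

**Part 1.** Let $f$ satisfy the conclusion of Lemma A.1. The set $\mathcal G$ of points $e$ at which the independence in the rank condition holds is open and dense. Each $h_k$ is a local diffeomorphism, so $\bigcap_kh_k^{-1}(\mathcal G)$ is dense in $O$.

Suppose that $h_a(x)\ne h_b(x)$ at a point of this set. Select $Md+1$ regimes that include $a$ and $b$. They form at least two clusters, so each cluster has at most $Md$ members. The configuration is free by the rank condition, which contradicts the lemma. Thus the $h_k$ agree on a dense subset of $O$, and hence on $O$. The statement about rivals follows by continuity in $\boldsymbol y$.

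**Part 2.** Choose a point $e^0$ and a unit vector $\xi_1$ such that the matrix $G(\xi_1)$ with rows $g_k(e^0,\xi_1)^\top$, $k\le K$, has rank $K$. Complete $\xi_1$ to an orthonormal basis, and use the corresponding coordinates $\zeta$ centered at $e^0$.

We look for mechanisms $f+v$. With $V_k=\sum_m\alpha_{km}v_m$, the maps $h_k=F_k^{-1}\circ(F_k+V_k)$ form a local representation with the true coefficients and shock densities if

$$
L_k(F_k+V_k)+\log|\det(DF_k+DV_k)|=\ell_k,\qquad k=1,\dots,K. \tag{A.4}
$$

This is an analytic first-order system, and $v=0$ solves it. At this solution and at $e^0$, its derivative with respect to $\partial_1v$ is $G(\xi_1)$. Split $v=(v^I,v^{II})$, where the $K$ components $v^I$ correspond to a nonsingular submatrix of $G(\xi_1)$. By the implicit function theorem, (A.4) is locally equivalent to

$$
\partial_1v^I=H\big(\zeta,v,\partial_1v^{II},\partial_2v,\dots,\partial_dv\big) \tag{A.5}
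$$

with $H$ analytic.

Let $\Sigma$ be the set of values $(v(e^0),Dv(e^0))$ that satisfy (A.5) at $\zeta=0$, with the remaining arguments of $H$ in a small ball around zero. It is a connected analytic manifold. Given a point of $\Sigma$, choose an affine $v^{II}$ and affine initial values for $v^I$ on $\{\zeta_1=0\}$ that agree with it. The Cauchy–Kovalevskaya theorem gives an analytic solution of (A.5) near $e^0$ with these data. Thus every point of $\Sigma$ comes from a local representation. The quantities $h_k(e^0)$ and $Dh_k(e^0)$ are analytic functions on $\Sigma$.

First,

$$
\xi_1^\top\big(h_1(e^0)-h_2(e^0)\big)=\big(g_1(e^0,\xi_1)-g_2(e^0,\xi_1)\big)^\top v(e^0)+O\big(|v(e^0)|^2\big).
$$

The vectors $g_1$ and $g_2$ are independent, so this function is not identically zero on $\Sigma$.

Second, consider the points of $\Sigma$ with $v(e^0)=0$. There $Dh_1(e^0)=I+DF_1(e^0)^{-1}DV_1(e^0)$, and this matrix has determinant one by (A.4). Since $\alpha_1\ne0$, the vectors $Dh_1(e^0)\xi_j$, $j\ge2$, fill an open subset of $\mathbb R^{d(d-1)}$. Diagonal matrices with determinant one form a manifold of dimension $d-1<d(d-1)$. Hence some off-diagonal entry of $Dh_1(e^0)$ is not identically zero on $\Sigma$.

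By analyticity, there are points of $\Sigma$ arbitrarily close to zero at which both functions are nonzero. At such a point $h_1\neq h_2$, and $Dh_1(e^0)$ is close to the identity but not diagonal. One of its rows then has two nonzero entries.

**Part 3.** Fix a rational point $(\boldsymbol y,e)$, a vector $\xi\ne0$, and a set of $\min(K,Md)$ regimes. The Gram determinant of their vectors $g_k(e,\xi)$ is a rational function of $(C_1,\dots,C_K)$.

Split these regimes into at most $d$ groups of size at most $M$. Choose the $C_k$ so that $(DF_k(e)^\top)^{-1}\xi$ is the $i$th coordinate vector throughout group $i$. The weight vectors within each group are independent, so the $g_k$ are independent. The rational function is therefore not identically zero, and it vanishes only on a null set. A countable union over rational points and sets of regimes completes the proof. ∎

### A.4 Proof of Corollary 1

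We begin with an observation that is also used below. Write $h_l$ for the $l$th component of $h_{\boldsymbol y,u}$, and from now on let $\partial_i=\partial/\partial x_i$.

**Lemma A.2.** *Suppose that $\partial_ih_l\,\partial_jh_l=0$ everywhere, for all $l$ and all $i\ne j$. If the rival is aligned, or if $\mathcal U$ is connected, then (3.2) holds.*

*Proof.* The matrix $Dh$ is nonsingular and has at most one nonzero entry in each row. So it has exactly one in each row and column. The positions and signs of these entries are locally constant in $(\boldsymbol y,x,u)$, and hence constant under either hypothesis. Thus $h_l$ is a strictly monotone function of $x_{\pi(l)}$ alone, with a fixed direction. It carries the conditional law of $\tilde e_{\pi(l)t}$ to that of $e_{lt}$. These laws depend only on $u$, and together with the direction they determine the function. Hence it does not depend on $\boldsymbol y$. ∎

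**Step 1. Separation.** For an aligned rival, the Jacobian term cancels when we subtract (3.1) at two values $u$ and $u'$. Thus $\ell(h(x),u)-\ell(h(x),u')$ is a sum of functions of one coordinate each.

Under Assumption 2(a), we follow Hyvärinen, Sasaki, and Turner (2019). For $i\neq j$, applying $\partial_i\partial_j$ gives

$$
\sum_l\Big\{\big[\ell_l'(h_l,u)-\ell_l'(h_l,u')\big]\partial_i\partial_jh_l+\big[\ell_l''(h_l,u)-\ell_l''(h_l,u')\big]\partial_ih_l\,\partial_jh_l\Big\}=0.
$$

The spanning condition gives $\partial_ih_l\,\partial_jh_l=0$ on a dense set, and hence everywhere.

Under Assumption 2(b), each $h_l^2$ has the form $\sum_j\psi_j(x_j)$. The zero set of $h_l$ is therefore the product of the sets of minimizers of the $\psi_j$. It is also a closed connected hypersurface without boundary, because $h$ is a diffeomorphism. So each factor is a closed interval, one factor is a point, and the others are all of $\mathbb R$. All but one of the $\psi_j$ are then constant. For the corresponding indices $j$ we get $h_l\,\partial_jh_l=0$, and so $\partial_jh_l=0$ by continuity.

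In both cases Lemma A.2 applies, and the maps $S_i$ do not depend on $u$ by alignment. Part 2 follows because a monotone map between centered Gaussian laws is linear.

**Step 2. The family (2.2).** Fix $i$, and write $S=S_i$, $q=(q_1,q_2)$, and $E=\operatorname{span}\{1,q_1,q_2\}$. The scalar change-of-variables formula shows that

$$
\lambda_i(u)^\top q\circ S+\log|S'|\in E\qquad\text{for every }u .
$$

The differences between the vectors $\lambda_i(u)$ span $\mathbb R^2$. Therefore $S^2$, $q_2\circ S$, and $\log|S'|$ all lie in $E$.

A nonconstant element of $E$ is even and tends to $+\infty$ or $-\infty$ at least linearly. If $\log|S'|\to-\infty$, then $S$ is bounded, which is impossible. If $\log|S'|\to+\infty$, then $S$ grows at least exponentially, contradicting $S^2\in E$. So $S$ is affine. Since $S^2$ is even, $S(a)=ca$.

Finally, write $\sqrt{c^2a^2+\varepsilon}=c_0+c_1a^2+c_2\sqrt{a^2+\varepsilon}$. Letting $a\to\infty$ gives $c_1=0$, $c_2=|c|$, and $c_0=0$. Setting $a=0$ gives $|c|=1$. ∎

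### A.5 Proof of Theorem 3

It suffices to treat one class, with $s\le J-2$ free functions. Fix a countable dense set $\mathcal U_0\subset\mathcal U$.

**Step 1. A rival that mixes shocks restricts $\lambda$.** If (3.2) fails, Lemma A.2 gives indices $l$ and $i\ne j$ and a point $(\boldsymbol y,x,u)$ at which $\partial_ih_l\,\partial_jh_l\ne0$. The map $h_l$ is open. After moving $x$ slightly, we may therefore assume that the Wronskian of shock $l$ is nonzero at $h_l(x)$.

Both conditions are open, and $\mathcal U$ has no isolated points. So they hold at this $x$, at some rational $\boldsymbol y$, and at infinitely many $u\in\mathcal U_0$. At each such $u$, equation (3.1) implies

$$
\partial_i^n\partial_j\Big[\ell\big(h(x),u\big)+\log|\det Dh(x)|\Big]=0,\qquad n=1,\dots,J-1. \tag{A.6}
$$

These equations are affine in $\lambda(u)\in\mathbb R^{dJ}$, and their linear part has rank $J-1$. To see this, note that the $n$th equation contains the term

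$$
\ell_l^{(n+1)}(h_l,u)\,(\partial_ih_l)^n\,\partial_jh_l,
$$

and otherwise involves only lower derivatives of $\ell_l$. By the Wronskian condition, the vector $(\ell_l',\dots,\ell_l^{(J)})$ at $h_l(x)$ is an invertible affine function of $(\lambda_{l1},\dots,\lambda_{lJ})$.

**Step 2. The restrictions hold with probability zero.** Let $\omega$ collect $x$, $\gamma$, and the derivatives of orders $0,\dots,J+1$ of $\tilde f(\boldsymbol y,\cdot)$ at $x$. Its dimension $D$ is fixed by the class, and it does not vary with $u$. For given $(\boldsymbol y,u)$, the map $F_{\boldsymbol y,u}^{-1}$ is fixed and smooth. Hence the coefficients of (A.6) are fixed smooth functions of $(\omega,\beta(u))$ wherever $Dh(x)$ is nonsingular.

Fix the indices, a rational $\boldsymbol y$, and $K=D+1$ distinct points $u_k\in\mathcal U_0$. Consider all $(\omega,\beta_1,\dots,\beta_K,\lambda_1,\dots,\lambda_K)$ that satisfy (A.6) at each $u_k$, with nonsingular $Dh(x)$ and with rank $J-1$. If there are any, they form a manifold of dimension

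$$
D+Ks+KdJ-K(J-1)\le KdJ+D-K<KdJ .
$$

Its projection to $(\lambda_1,\dots,\lambda_K)$ is a $\sigma$-compact Lebesgue-null set. The vector $(\lambda(u_1),\dots,\lambda(u_K))$ avoids it with probability one. There are only countably many choices of indices, $\boldsymbol y$, and $u_1,\dots,u_K$. By Step 1, almost surely no rival in the class violates (3.2). ∎

### A.6 Proof of Theorem 4

Let $I$ be the interior of $\mathcal U$. We work in the field of quotients of complex-valued real analytic functions on $I$. It contains the field $\mathcal M$ of functions meromorphic on $\mathbb C$. Let $\mathcal A$ be the subfield of elements algebraic over $\mathcal M$. Differentiating a minimal polynomial shows that $\mathcal A$ is closed under differentiation.

**Step 1. Independence of exponentials.** Let $\chi_1,\dots,\chi_N\in\mathcal M$ have no real poles, and suppose that each difference $\chi_a-\chi_b$, $a\ne b$, has a pole in $\mathbb C$. We claim that the functions $e^{\chi_a}$ are linearly independent over $\mathcal A$.

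Otherwise, take a nontrivial relation with the fewest terms. It has at least two. After relabelling and dividing by the first term, it reads

$$
1+\sum_{a>1}c_ae^{\chi_a-\chi_1}=0,\qquad c_a\in\mathcal A\setminus\{0\}.
$$

Differentiation gives a shorter relation, so each $c_ae^{\chi_a-\chi_1}$ is constant. Thus $e^{\chi_2-\chi_1}$ lies in $\mathcal A$ and satisfies a monic polynomial equation over $\mathcal M$.

By the identity theorem, this equation holds on $\mathbb C$ outside a discrete set. The roots of a monic polynomial are bounded by one plus the largest modulus of its coefficients. So $e^{\chi_2-\chi_1}$ is bounded by a power of $|u-u_*|^{-1}$ near a pole $u_*$ of $\chi_2-\chi_1$. But it has an essential singularity there. This proves the claim.

By (2.3), each $\lambda_{ln}$ has the form $-e^{\chi}$. The poles of $\Lambda_{ln}$ are nonreal and have real part $\mathfrak c_{ln}$. Under (a), these pole sets are disjoint, and the difference between any two exponents of the $2d+1$ functions $1,\lambda_{11},\dots,\lambda_{d2}$ is a constant plus a nontrivial combination of the $\Lambda_{ln}$. These functions are therefore linearly independent over $\mathcal A$.

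**Step 2. The derivatives of $h$ lie in $\mathcal A$.** We use two standard facts (Bochnak, Coste, and Roy, 1998, Chapters 2 and 8). Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and smooth semialgebraic functions are real analytic.

Fix $(\boldsymbol y,x)$. The value and the derivatives of $\tilde F_{\boldsymbol y,u}$ at $x$ are linear in $\tilde w(u)$, whatever the rival's mechanisms are. The point $h_{\boldsymbol y,u}(x)$ is the unique solution $e$ of $F_{\boldsymbol y,u}(e)=\tilde F_{\boldsymbol y,u}(x)$. The derivatives of $h$ at $x$ are rational in those of $F$ at $e$ and those of $\tilde F$ at $x$.

By (b), each component of $h_{\boldsymbol y,u}(x)$, or of one of its $x$-derivatives, thus has the form $c(u)=\psi(w(u),\tilde w(u))$ with $\psi$ semialgebraic. It is analytic on $I$ by (c) and the implicit function theorem.

Write the graph of $\psi$ as a finite union of sets defined by polynomial equations and strict inequalities. The graph contains no vertical segment. At each of its points, therefore, one of these equations holds and is nontrivial as an equation in the last variable. A single polynomial $Q$ serves for uncountably many $u$. By analyticity, $Q(w(u),\tilde w(u),c(u))=0$ throughout $I$. This is a nontrivial equation for $c$ over $\mathcal M$, so $c\in\mathcal A$. Since $\sqrt{h_l^2+\varepsilon}$ is analytic in $u$ and algebraic over $\mathcal A$, it lies in $\mathcal A$ too.

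**Step 3. Separation.** For $i\ne j$, applying $\partial_i\partial_j$ to (3.1) gives

$$
\sum_{l=1}^d\sum_{n=1}^2\lambda_{ln}(u)\,\partial_i\partial_j\big[q_n(h_l)\big]+\partial_i\partial_j\log|\det Dh|=0 .
$$

By Step 2, this is a linear relation over $\mathcal A$ among $1$ and the $\lambda_{ln}$. By Step 1, all its coefficients vanish, so

$$
q_n'(h_l)\,\partial_i\partial_jh_l+q_n''(h_l)\,\partial_ih_l\,\partial_jh_l=0,\qquad n=1,2.
$$

The Wronskian is nonzero when $h_l\ne0$. Hence $\partial_ih_l\,\partial_jh_l=0$ there, and by continuity on all of $\mathcal Y\times\mathbb R^d\times\mathcal U$. Lemma A.2 gives (3.2).

**Step 4. Signs.** Suppose that the rival also follows (2.2) and (2.3). Fix a component, omit its index, and write $S=S_i(\cdot,u)$. Differentiating the scalar change-of-variables formula gives

$$
\lambda_1\,(q_1\circ S)'+\lambda_2\,(q_2\circ S)'+\frac{S''}{S'}-\tilde\lambda_1q_1'-\tilde\lambda_2q_2'=0. \tag{A.7}
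$$

Group the five functions $1,\lambda_1,\lambda_2,\tilde\lambda_1,\tilde\lambda_2$ by placing two together when their exponents differ by an entire function. Ratios within a group lie in $\mathcal M$. By Steps 1 and 2, the terms of (A.7) in each group sum to zero.

The functions $1$, $\lambda_1$, and $\lambda_2$ belong to three different groups. Neither $(q_1\circ S)'$ nor $(q_2\circ S)'$ vanishes identically. So the groups of $\lambda_1$ and $\lambda_2$ each contain exactly one of $\tilde\lambda_1,\tilde\lambda_2$, and the group of $1$ contains neither. It follows that $S''=0$, so $S(a)=ca+c_0$ for each $u\in I$.

The function $(q_1\circ S)'=2c(ca+c_0)$ is unbounded in $a$. It must therefore be proportional to $q_1'$ rather than to $q_2'$, which gives $c_0=0$. Then $(q_2\circ S)'=c^2a/\sqrt{c^2a^2+\varepsilon}$ is proportional to $a/\sqrt{a^2+\varepsilon}$, which forces $c^2=1$. The sign of $c$ is fixed by (3.2), and continuity extends the conclusion from $I$ to $\mathcal U$. ∎
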